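# The stopping index of the Levenberg–Marquardt method with an $L^r$ data fit for an elliptic coefficient problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Levenberg–Marquardt method with a quadratic penalty for recovering $c\in L^2$ in $-\Delta u+cu=f$, in dimension $d\le2$, from $L^r$ data with $1<r<2$. The regularization parameter may be any number that places the linearized residual in a prescribed window. We assume that the state is bounded and uniformly positive and that the initial guess is close to the solution. We show that the tangential cone condition fails, and that every admissible choice of parameters nevertheless gives a regularization method. The worst-case stopping index at noise level $\delta$ depends strongly on this choice. For every rule that is continuous in the data, including Hanke's, it has the exact order $\delta^{-\kappa}$ with $\kappa=d(2-r)/(8r+2d(2-r))$. If the window has positive length, a simple discontinuous rule achieves the order $|\log\delta|^2$. No admissible rule achieves a lower order.

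**Mathematics Subject Classification** 65J15 · 65J20 · 65N21

## 1 Introduction

Newton type methods for an ill-posed equation $F(x)=y$ are attractive because they are expected to need few linearizations. Given data $y^\delta$ with $\|y^\delta-y\|\le\delta$, the Levenberg–Marquardt method with a quadratic penalty computes

$$x_{n+1}=\arg\min_x\Big\{\frac1r\|y^\delta-F(x_n)-F'(x_n)(x-x_n)\|^r+\frac{\alpha_n}2\|x-x_n\|^2\Big\}\tag{1.1}$$

and stops at the first index $n_\delta$ with $\|y^\delta-F(x_{n_\delta})\|\le\tau\delta$. In Hilbert spaces, Hanke [6] chose $\alpha_n$ so that the linearized residual is a fixed fraction of the current one. Jin and Yang [11] extended the scheme to Banach spaces and uniformly convex penalties. To avoid exact root finding, they accept any $\alpha_n$ with

$$\mu_0\le\frac{\|y^\delta-F(x_n)-F'(x_n)(x_{n+1}-x_n)\|}{\|y^\delta-F(x_n)\|}\le\mu_1.\tag{1.2}$$

Their main hypothesis is the tangential cone condition

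$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|\tag{1.3}$$

with $\eta<\mu_0\le\mu_1<1-2\eta$. They obtain convergence and $n_\delta=O(1+|\log\delta|)$ for all choices allowed by (1.2).

We ask whether it can matter where in the window (1.2) the parameter is placed. We answer this for the problem on which [11] demonstrates robustness against outliers: the identification of $c\in L^2(\Omega)$ in

$$-\Delta u+cu=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=g\ \text{ on }\partial\Omega,\tag{1.4}$$

with $d\le2$, from a measurement of $u=F(c)$ in $L^r(\Omega)$ with $1<r<2$. Condition (1.3) holds locally for $r\ge2$ [8, 13], and its validity for $r<2$ is left open in [11, Sect. 5].

Suppose that the state at the initial guess $c_0\ge0$ is bounded and uniformly positive, that $\tau\mu_0>1$, and that the solution lies in a small ball around $c_0$. We show that (1.3) is false, but that the method converges for every choice in (1.2). For a given parameter rule, let $\mathcal N(\delta)$ be the largest stopping index over all solutions in the ball and all data with noise level $\delta$. Our main result is that

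$$|\log\delta|^2\lesssim\mathcal N(\delta)\lesssim\delta^{-\kappa},\qquad\kappa=\frac{d(2-r)}{8r+2d(2-r)},\tag{1.5}$$

and that both ends are attained. *Every* rule that depends continuously on the data attains the upper end. If $\mu_0<\mu_1$, a rule that switches between the two ends of the window attains the lower end. Thus the logarithmic bound fails for all rules, and the window makes the difference between polynomial and polylogarithmic cost. The lower bounds concern the worst case: the solutions that realize them depend on $\delta$. For $d=1$ and $r=1.1$, as in [11, Example 5.1], the exponent is $\kappa=9/106$.

The difficulty is that the residual need not decrease. Removing part of a narrow peak from the residual creates a Taylor remainder that is much larger in $L^r$ than the peak itself. Later steps remove this remainder with very small changes of $c$, but meanwhile they make little progress on the peak. A continuous rule can be trapped in this situation.

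Relaxed parameter choices and convex penalties have been analyzed further under (1.3) in [14, 16]. Ishida and Nagayasu [10] prove convergence and a logarithmic bound in Banach spaces under Hölder stability and Lipschitz assumptions that together imply (1.3). These results therefore do not apply here. Variational regularization with an $L^1$ fit is studied in [3, 9]. In place of (1.3) we use the invariance of the range of $F'(c)$. This property has been used for other Newton type methods by Deuflhard, Engl and Scherzer [5] and by Kaltenbacher [12], where the identity (2.5) below can be found. We know of no earlier determination of the worst-case stopping index of (1.1)–(1.2) for this problem.

Section 2 contains estimates for (1.4) and disproves (1.3). Section 3 shows that the method is well defined. Convergence and the upper bounds are proved in Sect. 4, and the lower bounds in Sect. 5.

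## 2 Preliminaries

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ for the integral pairing, and $r'=r/(r-1)$. The following conditions are assumed throughout.

**Assumption 1**

(a) $\Omega\subset\mathbb R^d$, $d\in\{1,2\}$, is a bounded Lipschitz domain, $f\in L^2(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$.

(b) $c_0\in L^2(\Omega)$ is nonnegative, and $u_0=F(c_0)$ lies between two positive constants.

(c) $1<r<2$, $0<\mu_0\le\mu_1<1$ and $\tau\mu_0>1$.

By the maximum principle, (b) holds for $c_0=0$ if $f\ge0$ and $g$ lies between two positive constants, as in the examples of [11].

The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the quantities in Assumption 1 unless we say otherwise. We put

$$\beta=d\Big(\frac1r-\frac12\Big)\in(0,1),\qquad\gamma=\frac2{2+\beta}\in\Big(\frac23,1\Big),\qquad\kappa=\frac{1-\gamma}2=\frac\beta{2(2+\beta)}.\tag{2.1}$$

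This $\kappa$ agrees with (1.5). Let $V=\{p\in H^1_0(\Omega):\Delta p\in L^2(\Omega)\}$ with the norm $\|p\|_V=\|\Delta p\|$. We need the following standard interpolation inequalities.

**Lemma 2.1** *For $p\in V$,*

$$\|p\|\lesssim\|p\|_r^\gamma\|p\|_V^{1-\gamma},\tag{2.2}$$

$$\|p\|_\infty^2+\|\nabla p\|^2\lesssim\|p\|\,\|p\|_V,\tag{2.3}$$

$$\|p\|_\infty\lesssim\|p\|_r^{\gamma/2}\|p\|_V^{1-\gamma/2}\lesssim\|p\|_r^{1/3}\|p\|_V^{2/3}.\tag{2.4}$$

*Proof* The Dirichlet heat kernel is dominated by the Gaussian kernel [4]. Hence $p=e^{t\Delta}p-\int_0^te^{s\Delta}\Delta p\,ds$ gives

$$\|p\|\lesssim t^{-\beta/2}\|p\|_r+t\|p\|_V,\qquad\|p\|_\infty\lesssim t^{-d/4}\|p\|+t^{1-d/4}\|p\|_V.$$

Optimize in $t$, and use $d\le2$, $\|p\|_r\lesssim\|p\|\lesssim\|p\|_V$ and $\|\nabla p\|^2=-\langle p,\Delta p\rangle$. □

Let $A(c)=-\Delta+c:V\to L^2$. By (2.3), $V$ embeds compactly in $L^\infty$, so the injective operator $A(c_0)$ is an isomorphism. We fix a ball $U=\{c:\|c-c_0\|\le\rho_0\}$ on which $A(c)$ is uniformly invertible and its form is coercive on $H_0^1$. On $U$ we have

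$$F(\bar c)-F(c)=-A(c)^{-1}\big((\bar c-c)F(\bar c)\big)\in V.$$

After reducing $\rho_0$, all $F(c)$ with $c\in U$ lie between two positive constants. Thus $\|F(\bar c)-F(c)\|_V\asymp\|\bar c-c\|$.

The derivative $L(c)s=-A(c)^{-1}(F(c)s)$ is an isomorphism from $L^2$ onto $V$, uniformly in $c$. Its inverse is

$$M(c)p=(\Delta p-cp)/F(c).$$

With $u=F(c)$ and $p=L(c)s$, substitution in (1.4) gives

$$M(c)\big(F(\bar c)-F(c)\big)=(\bar c-c)F(\bar c)/F(c),\tag{2.5}$$

$$F\Big(c+\frac{su}{u+p}\Big)=u+p,\tag{2.6}$$

$$F(c+s)=u+p-q,\qquad q=A(c+s)^{-1}(sp),\tag{2.7}$$

provided that $s$ is small and the arguments of $F$ lie in $U$. Since $M:U\to\mathcal L(V,L^2)$ is Lipschitz continuous, we also have

$$\|L(\bar c)^*j\|\le(1+C\|\bar c-c\|)\,\|L(c)^*j\|,\qquad j\in L^{r'}.\tag{2.8}$$

The next lemma bounds the Taylor remainder from both sides.

**Lemma 2.2** *If $\rho_0$ is small enough, there is a ball $B\Subset\Omega$ such that, in (2.7),*

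$$\|q\|_r\lesssim\|s\|\,\|p\|,\qquad\|\nabla p\|_{L^2(B)}^2\lesssim\|q\|_r+\|p\|\,\|p\|_\infty.$$

*Moreover, $F(U)$ is bounded in $W^{1,4}(B)\cap C^{1/2}(\bar B)$.*

*Proof* The operator $A(c+s)^{-1}$ is symmetric and maps $L^2$ boundedly to $L^\infty$. By duality $\|q\|\lesssim\|sp\|_1$, which gives the first estimate. The last assertion holds for any $B\Subset\Omega$ by interior $H^2$ regularity.

Let $\Psi=A(c+s)^{-1}1$. Coercivity implies $\Psi\ge0$. The function $A(c_0)^{-1}1$ is continuous in $\Omega$, nonnegative and nonzero, and it differs from $\Psi$ by $O(\rho_0)$ in $L^\infty$. We can therefore choose $B$ and $\rho_0$ so that $\Psi\gtrsim1$ on $B$.

Put $z=p/u\in H_0^1\cap L^\infty$. Then

$$\nabla p\cdot\nabla(z\Psi)=u\Psi|\nabla z|^2+\tfrac12\nabla\Psi\cdot\nabla(z^2u)+\tfrac12\nabla u\cdot\nabla(z^2\Psi).$$

Since $s=-A(c)p/u$, it follows that

$$-\int q=\langle A(c)p,z\Psi\rangle=\int u\Psi|\nabla z|^2+\int z^2\big(cu\Psi-\tfrac12u\Delta\Psi-\tfrac12\Psi\Delta u\big).$$

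The last bracket is bounded in $L^2$, and $\|z^2\|\lesssim\|p\|\|p\|_\infty$. Hence $\|\nabla z\|^2_{L^2(B)}\lesssim\|q\|_r+\|p\|\|p\|_\infty$. Finally,

$$\|\nabla p\|^2_{L^2(B)}\lesssim\|\nabla z\|^2_{L^2(B)}+\|z^2\|\,\|\nabla u\|^2_{L^4(B)}.\qquad□$$

We take the centre of $B$ as the origin and write $B_t=\{|x|<t\}$. The following result also excludes the version of (1.3) in [11], in which $F'(c)$ may be replaced by another operator.

**Proposition 2.3** *Let $c$ be an interior point of $U$. There are no $K\in\mathcal L(L^2,L^r)$ and $\eta<1$ such that*

$$\|F(c+s)-F(c)-Ks\|_r\le\eta\|F(c+s)-F(c)\|_r$$

*for all sufficiently small $s\in L^2$.*

*Proof* Applying the inequality to $ts$ and letting $t\to0$ gives $\|Ks\|_r\le(1+\eta)\|L(c)s\|_r$. Hence

$$(1-\eta)\|F(c+s)-F(c)\|_r\le(1+\eta)\|L(c)s\|_r.$$

Fix a small nonzero $W\in C_c^\infty(B_1)$, and let $p=\varepsilon^{2-d/2}W(\cdot/\varepsilon)$ and $s=M(c)p$. Then $s$ is small, uniformly in $\varepsilon$. With constants depending on $W$,

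$$\|p\|_r\asymp\varepsilon^{2+\beta},\qquad\|\nabla p\|^2\asymp\varepsilon^2,\qquad\|p\|\|p\|_\infty\lesssim\varepsilon^3.$$

Lemma 2.2 gives $\|p-q\|_r\gtrsim\varepsilon^2$, a contradiction as $\varepsilon\to0$. □

Finally, we recall the uniform convexity estimate for $L^r$ [1]:

$$\tfrac{r-1}4\|v-\tilde v\|_r^2\le2-\|v+\tilde v\|_r\qquad\text{if }\|v\|_r,\|\tilde v\|_r\le1.\tag{2.9}$$

If $\|j\|_{r'}=\langle j,v\rangle=1$, the right side is at most $1-\langle j,\tilde v\rangle$.

## 3 The method

Let $\|c^\dagger-c_0\|\le\rho$, $u^\dagger=F(c^\dagger)$ and $\|y^\delta-u^\dagger\|_r\le\delta$. In all that follows, $\rho>0$ is fixed and sufficiently small in terms of the quantities in Assumption 1. The constants in Sects. 3 and 4 do not depend on $\rho$. We describe each step by its linearized residual instead of by $\alpha_n$.

**Algorithm 1** For $n=0,1,\dots$:

1. Put $u_n=F(c_n)$, $L_n=L(c_n)$ and $R_n=\|y^\delta-u_n\|_r$. If $R_n\le\tau\delta$, set $n_\delta=n$ and stop.
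2. Choose $\theta_n\in[\mu_0,\mu_1]$ and define the *level* $\sigma_n=\theta_nR_n$.
3. Set $c_{n+1}=c_n+s_n$, where $s_n$ minimizes $\|s\|$ subject to $\|y^\delta-u_n-L_ns\|_r\le\sigma_n$.

We use the notation

$$M_n=M(c_n),\quad S_n=\|s_n\|,\quad p_n=L_ns_n,\quad v_n=y^\delta-u_n-p_n,$$

$$\hat v_n=v_n/\sigma_n,\quad j_n=|\hat v_n|^{r-1}\operatorname{sign}\hat v_n,\quad G_n=\|L_n^*j_n\|.$$

If $q_n$ denotes the remainder in (2.7), then $y^\delta-u_{n+1}=v_n+q_n$.

**Lemma 3.1** *Let $c_n\in U$ and $0<\sigma_n<R_n$. Then $s_n$ exists and is unique, $\|v_n\|_r=\sigma_n$, and $s_n=\lambda_nL_n^*j_n$ with $\lambda_n=S_n/G_n>0$. In particular,*

$$\langle s_n,M_n\psi\rangle=\lambda_n\langle j_n,\psi\rangle,\qquad\psi\in V.\tag{3.1}$$

*Both $s_n$ and $\lambda_n$ depend continuously on $(c_n,y^\delta,\sigma_n)$.*

*Proof* Since $V$ is dense in $L^r$, the closed convex feasible set contains strictly feasible points, and these are dense in it. It does not contain $0$. The first assertions follow from the Lagrange multiplier rule.

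Along a convergent sequence of parameters, every strictly feasible point of the limit problem is eventually feasible. So the upper limit of the minimal norms is at most $S_n$. Weak limits of the minimizers are feasible for the limit problem. Hence the minimizers converge strongly to $s_n$, and the continuity of $j_n$ and $\lambda_n$ follows. □

Thus $s_n$ is the step (1.1) with $\alpha_n=\sigma_n^{r-1}/\lambda_n$. Conversely, a minimizer in (1.1) is the shortest step with its own linearized residual. Algorithm 1 is therefore the method of [11] with the penalty $\frac12\|c\|^2$.

A *rule* specifies $\theta_n$ as a function of $(\delta,y^\delta)$ whenever step $n$ is carried out. We call it *continuous* if, for all $\delta$ and $n$, this function is continuous in $y^\delta\in L^r$ where it is defined. By Lemma 3.1, this includes all rules that depend continuously on the history of the iteration, in particular Hanke's constant rule. For a given rule we set

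$$\mathcal N(\delta)=\sup\big\{n_\delta:\ \|c^\dagger-c_0\|\le\rho,\ \|y^\delta-F(c^\dagger)\|_r\le\delta\big\}.$$

Fix $\omega\in(0,1)$ with $\bar\mu:=(1+\omega)\mu_1<1$. We call step $n$ *good* if $\|q_n\|_r\le\omega\sigma_n$, and *bad* otherwise. We have $R_n\asymp\sigma_n\asymp\|p_n\|_r\lesssim S_n$. Lemmas 2.1 and 2.2 therefore give

$$\|q_n\|_r\lesssim S_n^{2-\gamma}\sigma_n^\gamma\lesssim S_n^{4/3}\sigma_n^{2/3}.$$

Consequently,

$$(1-\omega)\sigma_n\le R_{n+1}\le(1+\omega)\sigma_n\le\bar\mu R_n\quad\text{for a good step},\tag{3.2}$$

$$\sigma_n\lesssim S_n^4\quad\text{and}\quad R_{n+1}\lesssim S_n^4\quad\text{for a bad step}.\tag{3.3}$$

So the residual can increase only in a comparatively long step. This leads to a substitute for the usual monotonicity of the error.

**Lemma 3.2** *There is $E_0>0$ with the following property. Let $\|\hat c-c_0\|\le\rho_0/2$, $E=\|\hat c-c_m\|\le E_0$ and $\hat\sigma=\|y^\delta-F(\hat c)\|_r$. If $\sigma_n\ge\hat\sigma$ for $m\le n<l$, then $c_m,\dots,c_l\in U$ and*

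$$\|\hat c-c_l\|^2+\sum_{n=m}^{l-1}\Big(\tfrac14S_n^2+2\lambda_n(\sigma_n-\hat\sigma)\Big)\le4E^2,\qquad\sum_{n=m}^{l-1}R_n^{2/3}\lesssim1.$$

*Proof* Put $e_n=\hat c-c_n$. By induction on $l$, we may assume that $\|e_n\|\le2E$ for $m\le n<l$. The step $t_n=M_n(F(\hat c)-u_n)$ is feasible, so $S_n\le\|t_n\|\lesssim E$. In particular $c_l\in U$.

Since $\|F(\hat c)-u_n\|_r\le2R_n$, (2.5) and (2.4) give

$$\|t_n-e_n\|\lesssim\|e_n\|\,\|F(\hat c)-u_n\|_\infty\lesssim E^{5/3}R_n^{1/3}.$$

By (3.1),

$$\langle s_n,t_n-s_n\rangle=\lambda_n\big\langle j_n,v_n-(y^\delta-F(\hat c))\big\rangle\ge\lambda_n(\sigma_n-\hat\sigma).\tag{3.4}$$

Therefore

$$\begin{aligned}\|e_{n+1}\|^2&=\|e_n\|^2-S_n^2-2\langle s_n,t_n-s_n\rangle+2\langle s_n,t_n-e_n\rangle\\&\le\|e_n\|^2-\tfrac12S_n^2-2\lambda_n(\sigma_n-\hat\sigma)+CE^{10/3}R_n^{2/3}.\end{aligned}$$

By (3.2) and (3.3), $R_{n+1}^{2/3}\le\bar\mu^{2/3}R_n^{2/3}+CS_n^2$. Since $R_m\lesssim S_m\lesssim1$, this yields

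$$\sum_{n=m}^{l-1}R_n^{2/3}\lesssim1+\sum_{n=m}^{l-1}S_n^2.$$

Summing the inequalities for $\|e_{n+1}\|^2$ and taking $E_0$ small proves both claims. □

**Proposition 3.3** *Algorithm 1 is well defined, and it terminates if $\delta>0$. All iterates satisfy $\|c_n-c^\dagger\|\le2\rho$, and for $n<n_\delta$*

$$R_n\lesssim S_n\lesssim\rho,\qquad\sigma_n-\delta\gtrsim\sigma_n,\qquad G_n\gtrsim\sigma_n.\tag{3.5}$$

*Proof* For $n<n_\delta$ we have $\sigma_n>\mu_0\tau\delta$, which gives the second estimate. Lemma 3.2 applies with $\hat c=c^\dagger$ and $m=0$. Dividing (3.4) by $\lambda_n$ gives $\sigma_n-\delta\le G_n\|t_n-s_n\|\lesssim G_n$. □

We may assume that all levels are at most $1$. We call a step $n<n_\delta$ a *record* if $\sigma_n<\sigma_k$ for all $k<n$; step $0$ is a record. For a record $m$, let $m^+$ be the next record, or $n_\delta$ if there is none. The next lemma shows that the steps between records change the iterate very little.

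**Lemma 3.4** *Let $\delta>0$, let $m$ be a record and let $n=m^+$. Put $b_n=M_n(u_n-u_m-p_m)$, so that $y^\delta-u_n=v_m-L_nb_n$.*

*(i) Every step $k$ with $m<k<n$ is good and satisfies $S_k\lesssim S_m\sigma_m^{\gamma/2}$. Also $\|b_n\|\lesssim S_m\sigma_m^{\gamma/2}$.*

*(ii) If $n$ is a record and $\varphi_n=1-\sigma_n/\sigma_m$, then*

$$v_m-v_n=L_n(s_n+b_n),\qquad G_n(S_n-\|b_n\|)\le\sigma_m-\sigma_n,\qquad S_n\le\tfrac12S_m+C\rho\varphi_n.$$

*(iii) There is a constant $C_1$ with $\|L_n^*j\|\le(1+C_1S_m)\|L_m^*j\|$ for all $j\in L^{r'}$. The product of $1+C_1S_i$ over the records $i\le m$ is $\lesssim\sigma_0/\sigma_m$.*

*Proof* (i) Let $\hat c=c_m+s_mu_m/(u_m+p_m)$. By (2.6), $y^\delta-F(\hat c)=v_m$. By (2.4),

$$E:=\|\hat c-c_{m+1}\|\lesssim S_m\|p_m\|_\infty\lesssim S_m\sigma_m^{\gamma/2}.$$

Since $\sigma_k\ge\sigma_m$ for $m<k<n$, Lemma 3.2 applies from the index $m+1$. It gives $S_k\lesssim E$ and $\|b_n\|\lesssim\|c_n-\hat c\|\le2E$. In particular $S_k^4\lesssim\rho^4\sigma_k$. For small $\rho$, (3.3) shows that step $k$ is good.

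(ii) The identity follows from the definitions. Pairing it with $j_n$ and using $\langle j_n,v_m\rangle\le\sigma_m$ gives the first inequality.

At $c_n$, the steps $-b_n$ and $M_n(u^\dagger-u_n)$ have linearized residuals of norm $\sigma_m$ and at most $\delta$. Their convex combination with weight $(\sigma_m-\sigma_n)/(\sigma_m-\delta)\lesssim\varphi_n$ on the second is feasible. Thus $S_n\le\|b_n\|+C\rho\varphi_n$. For small $\rho$ we have $\|b_n\|\le S_m/2$.

(iii) The first claim follows from (2.8), since $\|c_n-c_m\|\lesssim S_m$. By (ii) and $\varphi_n\le\log(\sigma_m/\sigma_n)$, the sum of $S_i$ over the records $i\le m$ is at most $C\rho(1+\log(\sigma_0/\sigma_m))$. It suffices to take $C_1C\rho\le1$. □

## 4 Convergence analysis

### 4.1 Regularization property

**Theorem 4.1** *Let Assumption 1 hold and let $\|c^\dagger-c_0\|\le\rho$ with $\rho$ sufficiently small. For arbitrary choices $\theta_n\in[\mu_0,\mu_1]$, we have $c_{n_\delta}\to c^\dagger$ in $L^2$ as $\delta\to0$.*

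*Proof* We first show that every run with $\delta=0$ satisfies $\inf_n\|e_n\|=0$, where $e_n=c^\dagger-c_n$. If the run stops, this follows from the injectivity of $F$. Otherwise Lemma 3.2 gives

$$\sum_k\big(\lambda_k\sigma_k+S_k^2+R_k^{2/3}\big)<\infty.\tag{4.1}$$

The functions $z_n=u^\dagger-u_n$ are bounded in $V$ and tend to zero in $L^r$. So they tend to zero in $L^\infty$ and weakly in $V$. Hence $e_n=(\Delta z_n-c^\dagger z_n)/u_n\rightharpoonup0$ in $L^2$.

Consider the infinitely many $n$ with $R_n=\min_{k\le n}R_k$. For $k<n$,

$$M_kz_n-e_n=\big(e_n(u_n-u_k)+e_kz_n\big)/u_k,$$

and this function has norm $\lesssim R_k^{1/3}$ by (2.4). By (3.1), $|\langle s_k,e_n\rangle|\lesssim\lambda_k\sigma_k+S_kR_k^{1/3}$. This bound is summable by (4.1). Along these $n$, dominated convergence gives

$$\|e_n\|^2=\langle e_0,e_n\rangle-\sum_{k<n}\langle s_k,e_n\rangle\to0.$$

For noisy data we use a diagonal argument, as in [7, 11]. Take runs $(c_n^l)$ with noise levels $\delta_l\to0$, and set $\theta_n^l=\mu_0$ after termination. Along a subsequence, $\theta_n^l\to\theta_n$ for each $n$. Let $(c_n)$ be the exact-data run with these limits.

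Given $0<\epsilon<E_0$, choose an iterate with $\|c_m-c^\dagger\|<\epsilon$. Since $R_k>0$ for $k<m$, Lemma 3.1 shows that $n_{\delta_l}\ge m$ for large $l$ and that $c_m^l\to c_m$. Lemma 3.2 then gives $\|c^l_{n_{\delta_l}}-c^\dagger\|\le2\epsilon$ for large $l$. Thus every sequence of runs has a subsequence whose outputs converge to $c^\dagger$. □

### 4.2 Upper bounds on the stopping index

If $\mu_0<\mu_1$, one can avoid levels that lie only slightly below the previous record. Take $\theta_0=\mu_0$ and, for $n\ge1$,

$$\theta_n=\begin{cases}\mu_1&\text{if }\mu_1R_n\ge\min_{k<n}\sigma_k,\\ \mu_0&\text{otherwise}.\end{cases}\tag{4.2}$$

Then consecutive records $m<n$ satisfy $\sigma_n\le(\mu_0/\mu_1)\sigma_m$.

**Theorem 4.2** *Let Assumption 1 hold, let $\rho$ be sufficiently small and let $0<\delta\le1/2$.*

*(a) Every rule satisfies $\mathcal N(\delta)\lesssim\delta^{-\kappa}$.*

*(b) If $\mu_0<\mu_1$, the rule (4.2) satisfies $\mathcal N(\delta)\lesssim|\log\delta|^2$.*

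The proof of (a) rests on the following lemma. It uses the near monotonicity of the slopes $G_n$, in the spirit of the smoothing estimates for convex gradient flows [2].

**Lemma 4.3** *Let $\mathcal I$ be a set of consecutive records whose levels lie in $(\sigma/2,\sigma]$, where $\sigma\le1$. If all of them, except possibly the first, are bad, then*

$$\sum_{n\in\mathcal I}\log\big(1+\|q_n\|_r/\sigma_n\big)\lesssim\sigma^{-\kappa}.$$

*Proof* The first record contributes at most $\log(1+C/\sigma)\lesssim\sigma^{-\kappa}$. Below, $n$ ranges over the other records of $\mathcal I$, and $m$ is the record preceding $n$. We have $\sum\varphi_n\le\log2$. Lemma 3.4(ii) then gives

$$\sum(\varphi_n+S_m+S_n)\lesssim1.\tag{4.3}$$

Since $n$ is bad, $S_n\gtrsim\sigma^{1/4}$. Hence $\|b_n\|\lesssim S_m\sigma^{1/3}\lesssim S_mS_n$. We also have

$$\sigma_m-\sigma_n=\langle L_n^*j_m,s_n+b_n\rangle-\sigma_n\big(1-\langle j_m,\hat v_n\rangle\big).$$

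As $S_m\lesssim\rho$ is small, Lemma 3.4 and (2.9) give a constant $C_2$ such that

$$e^{-C_2S_m}G_nS_n\le\sigma_m-\sigma_n\le e^{C_2S_m}G_mS_n-\tfrac{r-1}4\sigma_n\|\hat v_m-\hat v_n\|_r^2.\tag{4.4}$$

Put $\ell=\log(G_m/G_n)+2C_2S_m$. By (4.4),

$$\tfrac{r-1}4\sigma_n\|\hat v_m-\hat v_n\|_r^2\le(e^\ell-1)(\sigma_m-\sigma_n).$$

In particular $\ell\ge0$. Let $\ell_n=\min\{\ell,1\}$. Using the last inequality if $\ell\le1$, and the trivial bound otherwise, we obtain

$$\|v_m-v_n\|_r\lesssim\sigma(\varphi_n+\ell_n).\tag{4.5}$$

For $k\in\mathcal I$ let $H_k=(\sigma/G_k)^{1/2}$. Then $H_k\lesssim1$ by (3.5), and $S_n\lesssim H_n^2\varphi_n$ by (4.4). From $H_m=H_ne^{-\ell/2+C_2S_m}$ we get

$$H_n\ell_n\lesssim H_n(1-e^{-\ell/2})\le H_n-H_m+CS_m.$$

The differences telescope. Together with (4.3), this shows that

$$X_n:=\sigma^{-\kappa}\big(H_n(\varphi_n+\ell_n)+S_m+S_n\big)\quad\text{satisfies}\quad\sum X_n\lesssim\sigma^{-\kappa}.$$

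Now $p_n=(v_m-v_n)-L_nb_n$, where $\|v_m-v_n\|_V\lesssim S_n$ and $\|L_nb_n\|_r\lesssim\sigma$. Lemma 2.2, (2.2) and (4.5) give

$$\frac{\|q_n\|_r}\sigma\lesssim\sigma^{\gamma-1}S_n^{2-\gamma}(\varphi_n+\ell_n)^\gamma+\sigma^{\gamma-1}S_n\big(S_m\sigma^{\gamma/2}\big)^{1-\gamma}.$$

The first term is $\lesssim X_n^2$. The second equals $(S_n\sigma^{-\kappa})(S_m\sigma^{-\kappa})^{2\kappa}$, which is at most $X_n^{1+2\kappa}$. Hence $\log(1+\|q_n\|_r/\sigma_n)\lesssim X_n$, and the lemma follows. □

*Proof of Theorem 4.2* A good step reduces the residual at least by the factor $\bar\mu$. A bad step is a record by Lemma 3.4(i), and satisfies $R_{n+1}\le\bar\mu R_n(1+\|q_n\|_r/\sigma_n)$. If $n_\delta\ge1$, then $R_0\lesssim1$ and $R_{n_\delta-1}>\delta$. Thus

$$n_\delta\lesssim|\log\delta|+\sum_{n\text{ a record}}\log\big(1+\|q_n\|_r/\sigma_n\big).\tag{4.6}$$

Under (4.2) there are $O(|\log\delta|)$ records, and each contributes $O(|\log\delta|)$. This proves (b).

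If $n$ is a good record, then by (3.2) all later records have level at most $\bar\mu\sigma_n$. So each dyadic interval $(2^{-i-1},2^{-i}]$ contains the levels of a bounded number of good records. The records with levels in this interval therefore split into a bounded number of sets as in Lemma 4.3. The sum in (4.6) is thus $\lesssim\sum_{\delta\le2^{-i}\le1}2^{i\kappa}\lesssim\delta^{-\kappa}$. This proves (a). □

The proof of (b) uses only that the levels of records decrease by a fixed factor. The ends of the window therefore need not be met exactly.

## 5 Lower bounds on the stopping index

**Theorem 5.1** *Let Assumption 1 hold and let $\rho>0$ be sufficiently small. For all sufficiently small $\delta$, with constants that may depend on $\rho$ but not on the rule:*

*(a) every continuous rule satisfies $\mathcal N(\delta)\gtrsim\delta^{-\kappa}$;*

*(b) every rule satisfies $\mathcal N(\delta)\gtrsim|\log\delta|^2$.*

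*Both bounds are realized by data $y^\delta=F(c^\dagger)$, with $c^\dagger$ depending on $\delta$ and, in (a), on the rule.*

In this section constants may depend on $\rho$, and $\varepsilon>0$ is sufficiently small.

### 5.1 Concentrated data

Fix $a>0$ such that $3a\le\min\{1-\bar\mu,(r-1)/64\}$. Take a nonzero $Z\in C_c^\infty(B_1)$. By density, there is a nonzero $W\in C_c^\infty(B_1)$ with

$$\langle\Delta^2Z,W\rangle\ge(1-a)\|\Delta^2Z\|_{r'}\|W\|_r,$$

the integrals being taken over $B_1$. We normalize $W$ so that $\|\Delta W\|$ is a small multiple of $\rho$, and then $Z$ so that $\|\Delta^2Z\|_{r'}\|W\|_r=1$. Define

$$w=\varepsilon^{2-d/2}W(\cdot/\varepsilon),\qquad\zeta=\varepsilon^{2-d/2}Z(\cdot/\varepsilon),\qquad h=\|w\|_r,\qquad\chi=h\Delta^2\zeta.$$

The norms $\|w\|_V$ and $\|\zeta\|_V$ do not depend on $\varepsilon$, and

$$h\asymp\|\zeta\|_r\asymp\varepsilon^{2+\beta},\qquad h^{\gamma/2}\asymp\varepsilon,\qquad\|\chi\|_{r'}=1,\qquad\langle\chi,w\rangle\ge(1-a)h.$$

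For $p\in V$ we have $\langle\chi,p\rangle=h\langle\Delta\zeta,\Delta p\rangle$. By Lemma 2.1,

$$\|p\|_r\lesssim h,\ \ \|p\|_V\lesssim1\quad\Longrightarrow\quad\|p\|\lesssim\varepsilon^2,\ \ \|p\|_\infty+\|\nabla p\|\lesssim\varepsilon.\tag{5.1}$$

**Lemma 5.2** *Every step with $\sigma_n\le h$ satisfies*

$$\|\nabla p_n\|_{L^2(B)}^2\lesssim\|q_n\|_r+\varepsilon^3,\tag{5.2}$$

$$|\langle\chi,p_n\rangle|+|\langle\chi,q_n\rangle|\lesssim h\big(\lambda_nh+\varepsilon^{1/2}\big),\tag{5.3}$$

$$\lambda_n|\langle j_n,w\rangle|\lesssim\varepsilon^{-1}\|\nabla p_n\|_{L^2(B)}+\varepsilon^{1/2}.\tag{5.4}$$

*Proof* Estimate (5.2) follows from Lemma 2.2 and (5.1).

Let $\psi\in\{w,\zeta\}$. Then $\|c_np_n\|+\|c_n\psi\|\lesssim\varepsilon$. By Lemma 2.2, $|u_n-u_n(0)|\lesssim\varepsilon^{1/2}$ on the support of $\psi$. So (3.1), with $s_n=M_np_n$, gives

$$\lambda_n\langle j_n,\psi\rangle=\int\frac{(\Delta p_n-c_np_n)(\Delta\psi-c_n\psi)}{u_n^2}=\frac{\langle\Delta p_n,\Delta\psi\rangle}{u_n(0)^2}+O(\varepsilon^{1/2}).$$

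For $\psi=\zeta$ this bounds $\langle\chi,p_n\rangle$ as claimed. The bound for $q_n$ follows from $\|q_n\|_V\lesssim S_n\|p_n\|_\infty\lesssim\varepsilon$. For $\psi=w$, integrate by parts once and use $\|\nabla\Delta w\|\lesssim\varepsilon^{-1}$ to obtain (5.4). □

### 5.2 Continuous rules

The argument adapts the nested interval construction of orbits in one-dimensional dynamics [15].

*Proof of Theorem 5.1(a)* Determine $\varepsilon$ by $h=\tau\delta$. Fix $\Phi\in C_c^\infty(\Omega\setminus\{0\})$ with $\|\Phi\|_r=1$, and consider the data

$$y_t=u_0+w+th\Phi,\qquad0\le t\le1/\mu_0.$$

By (2.6) and the normalization of $W$, we have $y_t=F(c_t^\dagger)$ with $\|c_t^\dagger-c_0\|\le\rho$. The support of $\Phi$ is disjoint from those of $w$ and $\chi$.

Put $\Lambda=K\varepsilon^{\beta/2}$, with a constant $K$ to be chosen. Since $\beta<1$, we have $\varepsilon^{1/2}=o(\Lambda)$. We call step $k$ *slow* if

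$$(1-3a)h\le\sigma_k\le h\qquad\text{and}\qquad\lambda_kh\le\Lambda.$$

*Step 1: properties of slow steps.* Suppose that steps $0,\dots,n$ are slow. Since $v_n=w+th\Phi-\sum_{k\le n}p_k+\sum_{k<n}q_k$, (5.3) gives a constant $C_3$ such that

$$\sigma_n\ge\langle\chi,v_n\rangle\ge(1-2a)h\qquad\text{if }C_3(n+1)\Lambda\le a.\tag{5.5}$$

We consider only such $n$. Then $\|v_n+w\|_r\ge(2-3a)h$, so (2.9) gives $\|v_n-w\|_r\le h/4$. Hence $\langle j_n,w\rangle\ge\sigma_n-h/4\ge h/2$.

If in addition $\lambda_nh=\Lambda$, then (5.4) and (5.2) yield $\|q_n\|_r\gtrsim\varepsilon^2\Lambda^2\asymp K^2h$, with constants independent of $K$. Since $R_{n+1}\ge\|q_n\|_r-h$, we can fix $K$ so large that

$$\text{steps }0,\dots,n\text{ slow and }\lambda_nh=\Lambda\quad\Longrightarrow\quad R_{n+1}\ge h/\mu_0.\tag{5.6}$$

*Step 2: nested intervals.* We construct compact intervals $I_0\supset I_1\supset\cdots$ of parameters $t$ with the following properties:

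- On $I_n$, the steps $0,\dots,n-1$ are carried out and are slow.
- On $I_n$ we have $(1+\omega)h\le R_n\le h/\mu_0$, and the two bounds are attained at the two endpoints.

The interval $I_0$ exists because $R_0=h(1+t^r)^{1/r}$.

Suppose that $I_n$ is given. Since $R_n>\tau\delta$, step $n$ is carried out on all of $I_n$. By continuity of the rule and Lemma 3.1, $\sigma_n$, $\lambda_n$ and $R_{n+1}$ are continuous in $t$. At one endpoint $\sigma_n\le\bar\mu h\le(1-3a)h$, and at the other $\sigma_n\ge h$. So there is a subinterval with endpoints $t_-$, $t_+$ on which

$$(1-3a)h=\sigma_n(t_-)\le\sigma_n(t)\le\sigma_n(t_+)=h.$$

At $t_-$ we have $\lambda_nh>\Lambda$, since otherwise (5.5) would be violated.

At $t_+$, step $n$ is good and $S_n\lesssim\varepsilon$. For $n\ge1$ this follows from Lemma 3.4(i), because $n$ is not a record. For $n=0$ the step $M_0(t_+h\Phi)$ is feasible, so $S_0\lesssim h$, and (3.3) excludes a bad step. By (3.2) and (3.5), at $t_+$ we therefore have

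$$R_{n+1}\le(1+\omega)h,\qquad\lambda_nh\lesssim S_n\lesssim\varepsilon=o(\Lambda).$$

Move from $t_+$ towards $t_-$ until the first point $t_*$ with $\lambda_nh=\Lambda$. Between $t_+$ and $t_*$, step $n$ is slow. By (5.6), $R_{n+1}(t_*)\ge h/\mu_0$. Hence this interval contains an interval $I_{n+1}$ as required.

The construction continues as long as $C_3(n+1)\Lambda\le a$. For $t$ in the last interval,

$$n_\delta\gtrsim\Lambda^{-1}\asymp\varepsilon^{-\beta/2}\asymp\delta^{-\kappa}.\qquad□$$

### 5.3 Arbitrary rules

We show that $\gtrsim|\log\delta|$ records must make noticeable progress, and that each of them is followed by $\gtrsim|\log\delta|$ other steps.

*Proof of Theorem 5.1(b)* Put $\nu=\varepsilon^{\beta/33}$, so that $\varepsilon\le\nu^{33}$. Determine $\varepsilon$ by $\nu h=\tau\delta$, and take $y^\delta=u_0+w$, which is admissible as above. Let $N=|\log\varepsilon|^2\asymp|\log\delta|^2$. We may assume that $n_\delta\le N$. The levels of all records lie in $(\mu_0\nu h,h]$, and $\|b_n\|\lesssim\varepsilon$ in Lemma 3.4.

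*Step 1: many records make progress.* We have

$$2ah\le\langle\chi,w-v_0\rangle=\langle\chi,p_0\rangle\lesssim hS_0,\qquad G_0S_0=\langle j_0,p_0\rangle\lesssim h.$$

Thus $G_0\lesssim h$.

We call the record $0$ *leading*. A later record $n$ is called leading if $G_n\le\|L_n^*j_i\|$, where $i$ is the last leading record before $n$. Induction with Lemma 3.4(iii) shows that

$$\|L_n^*j_i\|\lesssim h/\nu\tag{5.7}$$

whenever $n\ge1$ is a record or $n=n_\delta$, and $i$ is the last leading record before $n$. In particular, $G_n\lesssim h/\nu$ for every leading record.

Let $n=m^+$ be a record that is not leading. Then $\|L_n^*j_i\|<G_n$, and Lemma 3.4(ii) gives

$$\langle j_i,v_m-v_n\rangle\le\|L_n^*j_i\|(S_n-\|b_n\|)+2\|L_n^*j_i\|\,\|b_n\|\le\sigma_m-\sigma_n+Ch\varepsilon/\nu.$$

Now let $m$ be any record and let $i\le m$ be the last leading record up to $m$. Summation gives $\sigma_m-\langle j_i,v_m\rangle\lesssim Nh\varepsilon/\nu$. By (2.9) and (5.7), it follows that

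$$\|\hat v_m-\hat v_i\|_r\le\nu^3,\qquad R_{m^+}\ge\langle j_i,v_m-L_{m^+}b_{m^+}\rangle\ge\sigma_m/2.\tag{5.8}$$

So the levels of consecutive records differ at most by the factor $2/\mu_0$. The first level is at least $\mu_0h$, and the last record has level at most $2\tau\delta=2\nu h$. The records with $\varphi_n<\nu$ together lower the logarithm of the level by at most $2N\nu=o(1)$. Hence there are $\gtrsim|\log\varepsilon|$ records $n\ge1$ with $\varphi_n\ge\nu$.

*Step 2: the linearized residuals of records stay concentrated.* Let $D=\varepsilon\nu^{-7}$, so that $B_{3D}\subset B$. Choose a smooth function $\xi$ with values in $[0,1]$ such that $\xi=0$ on $B_D$, $\xi=1$ outside $B_{2D}$, $|\nabla\xi|\lesssim D^{-1}$ and $|\Delta\xi|\lesssim D^{-2}$. Put $T_n=(\int\xi|v_n|^r)^{1/r}$.

If the record $n$ is not leading, (5.8) gives $T_n\le T_i+h\nu^3$ for an earlier record $i$.

Let $n=m^+$ be leading, and put $P=v_m-v_n$. For $n=0$ we use the same argument with $v_m$, $b_n$, $T_m$ replaced by $w$, $0$, $0$. By (5.1),

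$$M_n(\xi P)=\xi(s_n+b_n)+(2\nabla\xi\cdot\nabla P+P\Delta\xi)/u_n=\xi s_n+O(\nu^7)\quad\text{in }L^2.$$

Since $\langle s_n,\xi s_n\rangle\ge0$, (3.1) gives

$$\langle j_n,\xi P\rangle\ge-CG_n\nu^7\ge-Ch\nu^6.$$

Multiplying by $\sigma_n^{r-1}$ and using Hölder's inequality, we get $T_n^r\le T_n^{r-1}T_m+Ch^r\nu^6$. As $r<2$, this implies $T_n\le T_m+Ch\nu^3$. By induction,

$$T_n\lesssim Nh\nu^3\qquad\text{for all records }n.\tag{5.9}$$

*Step 3: progress creates a large remainder.* Let $n=m^+$ be a record with $\varphi_n\ge\nu$, and let $P=v_m-v_n$. Then $\|P\|_r\ge\sigma_m-\sigma_n\gtrsim\nu^2h$. By (5.9), the $L^r$ norm of $P$ outside $B_{2D}$ is $o(\nu^2h)$. The Poincaré and Hölder inequalities give

$$\|P\|_{L^r(B_{3D})}\lesssim D^{1+\beta}\|\nabla P\|_{L^2(B_{3D})}+\|P\|_{L^r(B_{3D}\setminus B_{2D})}.$$

Consequently,

$$\|\nabla P\|_{L^2(B)}\gtrsim\nu^2hD^{-1-\beta}\gtrsim\varepsilon\nu^{16}.$$

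We have $p_n=P-L_nb_n$. By (2.3) and (5.1),

$$\|\nabla L_nb_n\|^2\lesssim\|L_nb_n\|\,\|b_n\|\lesssim\varepsilon^3=o(\varepsilon^2\nu^{32}).$$

So (5.2) gives $\|q_n\|_r\gtrsim\varepsilon^2\nu^{32}\asymp h/\nu$, and therefore $R_{n+1}\gtrsim h/\nu$.

On the other hand, $R_{n^+}\le h/\mu_0$, whether $n^+$ is a record or the stopping index. The steps strictly between $n$ and $n^+$ are good, so by (3.2) they satisfy $R_{k+1}\ge(1-\omega)\mu_0R_k$. It follows that

$$n^+-n\gtrsim|\log\nu|\asymp|\log\varepsilon|.$$

Summing over the records found in Step 1 gives $n_\delta\gtrsim|\log\varepsilon|^2\asymp|\log\delta|^2$. □
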